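# Learning Linear Mixture CMDPs with Adversarial Rewards Without an Integration Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for linear mixture constrained Markov decision processes (CMDPs) either sum over the whole state space or assume an oracle that does so. We determine what can be achieved when features, rewards and constraints can only be evaluated at individual states. The answer is governed by a number $n_K\in[\sqrt K,K]$ that measures how much the next-state distributions overlap. We give a polynomial-time algorithm with regret and constraint violation $\widetilde O(\sqrt{d^2H^4K}+H^3n_K\log|\mathcal A|)$ over $K$ episodes of length $H$ in dimension $d$. It touches only the states it visits and allows adaptively adversarial rewards and constraints. It needs no simulator, no Slater condition and no knowledge of $n_K$. Conversely, for every family of next-state distributions, an algorithm that inspects only a small fraction of the states suffers regret $\Omega(n_K/\log K)$, even when $d=1$. For the separable features under which the oracle is usually assumed, $n_K\le\lceil\sqrt{dK}\rceil$, so $\sqrt K$ rates do not require the oracle. For general features, every exponent between $1/2$ and $1$ occurs.

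## I. Introduction

This paper concerns online learning in linear mixture CMDPs whose rewards are chosen by an adversary. In its basic form, a CMDP is the problem
$$\max_\pi\ V_1^{r,\pi}(s_1)\quad\text{subject to}\quad V_1^{g,\pi}(s_1)\ge b .$$
It is a linear mixture CMDP if $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ for known features $\phi$ and unknown $\theta_h^*\in\mathbb R^d$.

The model is meant for large state spaces. Regret bounds independent of $|\mathcal S|$ are known for fixed rewards [2], [3], adversarial rewards [4], [5] and constraints [6]. Yu, Bae and Lee [1] handled adversarial rewards and a constraint together. However, all of these algorithms compute sums $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$. The usual remedy is to assume separable features, $\phi(s'|s,a)=\psi(s')\odot\mu(s,a)$, together with an oracle for $\sum_{s'}\psi(s')V(s')$. This dependence is the first limitation listed in [1], and the follow-up work [7] regards the algorithm of [1] as intractable in large state spaces.

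We ask whether the oracle is needed, and what it costs to do without it. The answer involves the following quantity. For distributions $p_1,\dots,p_m$, let
$$\Gamma(p_1,\dots,p_m)=\sum_y\frac{\sum_jp_j(y)^2}{\sum_jp_j(y)}.\tag{1}$$
It equals $1$ if the distributions coincide and $m$ if their supports are disjoint. Let $\Gamma_n$ be its largest value on at most $n$ rows of a kernel $P_h$. Let $n_K$ be the least $n$ with $n^2\ge K\Gamma_n$. Our contributions are the following.

- **An algorithm without integration.** Its regret and violation are $\widetilde O(\sqrt{d^2H^4K}+H^3n_K\log|\mathcal A|)$, and its running time is independent of $|\mathcal S|$ (Theorem 1). The features need not be separable, and the kernel may have any rank. We know of no earlier guarantee of this kind, even without constraints.
- **A matching lower bound for every family of rows** (Theorem 2). For fixed $d$ and $H$, the optimal rate under pointwise access is therefore $n_K$, up to logarithms. Unlimited computation gives $\sqrt K$, so this identifies the statistical price of not integrating.
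- **A new policy evaluation step.** The agent never estimates a Bellman backup at the time it is needed. It records the backup as a debt, which later transitions repay through a queue.

**Table I.** Comparison of algorithms, with logarithmic factors omitted. The first three rows show leading terms for large $d$.

| Algorithm | Transitions | Reward | Needs integration | Needs Slater | Reg. & Vio. |
|---|---|---|---|---|---|
| [6] | Linear mixture | Fixed | Yes | Yes | $\sqrt{d^2H^4K}$ |
| [1] | Linear mixture | Adversarial | Yes | Yes | $\sqrt{d^2H^3K}$ |
| [7] | Linear | Adversarial, linear | No | No | $\sqrt{d^3H^4K}$ |
| Ours | Separable linear mixture | Adversarial | No | No | $\sqrt{d^2H^4K}+\sqrt{dH^6K}$ |
| Ours | Linear mixture | Adversarial | No | No | $\sqrt{d^2H^4K}+H^3n_K$ |

### A. Additional Related Works

Random grids [8], stochastic meshes [9] and sparse sampling [10] avoid exact integration in a known model, but they draw states from a simulator or a reference measure. Separable features give linear MDP transitions, for which [7] needs no oracle. That result requires rewards and constraints that are linear in the features.

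The closest precedent for (1) is in one-step bandits with mediator feedback [11], whose chi-squared capacity is $\sup_n\Gamma_n-1$. The upper bound there uses the outcome density of the learner's own mixture. Over several steps, that density is itself an integral. The lower bounds in [11] concern particular families. Coverability [12] is a related condition.

We borrow several ideas. Our weights are the two-sample balance heuristic [13], and our accounts resemble the residuals of push methods [14]. Underestimating losses by damping and by confidence bounds follows [15], [16]. Deliberate delay has also been used in tabular adversarial MDPs; see the discussion in [17]. Our confidence sets are the likelihood sets of [18]. Our dual update is a doubling version of the exponential potential of [19], which [7] also uses.

## II. Problem Formulation

**Notation.** We write $z=(s,a)$ for a state-action pair and $y$ for a next state. We set $P_hV(z)=\sum_yP_h(y|z)V(y)$ and $0/0=0$. Clipping to $[0,1]$ is written $[\cdot]_{[0,1]}$. The symbol $\widetilde O$ hides powers of $\log(dBHK/\delta)$ only. We assume $H,K,|\mathcal A|\ge2$.

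**Finite-Horizon CMDP.** The sets $\mathcal S$ and $\mathcal A$ are finite, and every episode starts at $s_1$. Before episode $k$, an adversary who sees the whole past chooses $r_h^k,g_h^k:\mathcal S\times\mathcal A\to[0,1]$. The agent plays a Markov policy $\pi^k$ and observes $z_h^k=(s_h^k,a_h^k)$ for $h\le H$. For any $f=\{f_h\}$, let $V_1^{f,\pi}=\mathbb E_\pi\sum_hf_h(z_h)$.

Fix $b\in[0,H]$. Let $\Pi^*$ be the set of policies with $V_1^{g^k,\pi}\ge b$ for all $k$, and assume it is nonempty. Define
$$\mathrm{Reg}(K)=\max_{\pi\in\Pi^*}\sum_{k=1}^K\big(V_1^{r^k,\pi}-V_1^{r^k,\pi^k}\big),\qquad \mathrm{Vio}(K)=\Big[\sum_{k=1}^K\big(b-V_1^{g^k,\pi^k}\big)\Big]_+ .$$
For $g^k\equiv g$, these are the metrics of [1].

**Linear Mixture CMDP.**

**Definition 1.** The features satisfy $\|\phi_V(z)\|_2\le1$ for all $V:\mathcal S\to[0,1]$. The agent is given a compact convex set $\Theta\subseteq\{\|\theta\|_2\le B\}$ such that $P_\theta(\cdot|z)=\langle\phi(\cdot|z),\theta\rangle$ is a distribution for all $\theta\in\Theta$ and all $z$. The true kernels are $P_h=P_{\theta_h^*}$ with $\theta_h^*\in\Theta$.

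Every instance of the model in [1] has such a set, namely all valid parameters of norm at most $B$. We require in addition that the agent be given one. For a mixture of $d$ base kernels, $\Theta$ is a scaled simplex.

**Pointwise Access.** A *query* evaluates $\phi$, or $r^j_h$ or $g^j_h$ for a past episode $j$, at one argument. The agent has no other access to these functions. In particular, it cannot sample from $P_\theta$.

**Definition 2.** For a finite family $\mathcal P$ of distributions, $\Gamma_n(\mathcal P)$ is the maximum of (1) over lists of at most $n$ members, with repetition allowed. For a CMDP, $\Gamma_n=\max_h\Gamma_n(\{P_h(\cdot|z)\}_z)$. In both cases, $n_K=\min\{n\ge1:n^2\ge K\Gamma_n\}$.

**Proposition 1.**

1. We have $1\le\Gamma_n\le n$ and $\Gamma_l\le\lceil l/n\rceil\Gamma_n$. Hence $\sqrt K\le n_K\le K$, and $n^2\ge K\Gamma_n$ for all $n\ge2n_K$.
2. If the features are separable, then $n_K\le\lceil\sqrt{dK}\rceil$.
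3. Let $p\in(1,\infty]$. Suppose that $\|P_h(\cdot|z)/\nu_h\|_{L_p(\nu_h)}\le C$ for all $h$ and $z$, for some unknown distributions $\nu_h$. Then $n_K\le\lceil(CK)^{1/(2-1/p)}\rceil$. The exponent of $K$ is attained with $C=2$.

## III. Proposed Algorithm

We call the algorithm Primal-Dual policy optimization with Queued Backups (PD-QB). It proceeds in *runs*. Each run starts from scratch and numbers its own episodes $k=1,2,\dots$. The constants are
$$\iota=\log\frac{12HK}\delta,\qquad\beta=1+\iota+d\log(1+4dBK^2),\qquad\omega=23\beta\sqrt K+260\beta^2,$$
$$\rho(n)=108\,\iota H^3n(\iota+\log|\mathcal A|)+16\,\iota^2H^2\omega .$$
A hat denotes a realized total, as in $\hat g_k=\sum_hg_h^k(z_h^k)$.

**Algorithm 1 (PD-QB).** *Require:* $K,\delta,\Theta$. *Initialize:* $m\leftarrow0$ and $\Lambda\leftarrow1$. Repeat the following run until $K$ episodes have been played in total.

1. Set $n\leftarrow2^{\lfloor m/\lceil2\iota\rceil\rfloor}\lceil\sqrt K\rceil$, $\lambda\leftarrow e^{-1/n}$ and $\eta\leftarrow1/(8H^2n)$.
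2. Set $\pi^1\leftarrow\pi_{\rm unif}$, $Y_1\leftarrow0$, $\Theta_{1,h}\leftarrow\Theta$, and $U_{0,h},w_{0,h},W_{1,h}\leftarrow0$.
3. For $k=1,2,\dots$:
   - Play $\pi^k$ and apply the updates (2)–(7).
   - *Evaluation alarm.* If $\sum_{j\le k}(\hat\ell_j-V_{j,1}(s_1))\ge\rho(n)$, set $m\leftarrow m+1$ and $\Lambda\leftarrow1$, and end the run.
   - *Violation alarm.* Otherwise, if $\sum_{j\le k}(b-\hat g_j)\ge15\rho(n)$, set $\Lambda\leftarrow2\Lambda$ and end the run.

### A. Challenges in Algorithm Design

The obvious substitute for the oracle is to average over previously visited states. This fails because the adversary sees those states and can assign them unrepresentative rewards. Fresh samples avoid that problem, but importance weighting them requires the occupancy density, which is again an integral.

We instead evaluate the value function of episode $k$ on the states reached in episodes $k,k+1,\dots$. Each sample settles the part of the backup that it can represent, and the rest is carried forward. This needs only ratios of transition probabilities at a single next state.

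### B. Description of PD-QB

**Policy Optimization and Dual Update.** Reward and constraint are combined into a loss in $[0,1]$:
$$\ell_h^k=\frac{(1-r_h^k)+\Lambda Y_k(1-g_h^k)}{2\Lambda},\qquad Y_{k+1}=\Big[Y_k+\frac{b-\hat g_k}{H\sqrt K}\Big]_{[0,1]}.\tag{2}$$
Each pair $z$ has a queue $W_{k,h}(z)$. The amount released from it takes the place of $P_hV_{k,h+1}(z)$. With $R_{k,H}=0$, let
$$R_{k,h}=\min\{W_{k,h},\,2(H-h)\},\qquad Q_{k,h}=\ell_h^k+R_{k,h},\tag{3}$$
$$V_{k,h}(s)=\langle\pi_h^k(\cdot|s),Q_{k,h}(s,\cdot)\rangle,\qquad\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\,e^{-\eta Q_{k,h}(s,a)}.\tag{4}$$

**Parameter Estimation.** For $h<H$, let $\mathcal L_{k,h}(\theta)=\sum_{j\le k}\log P_\theta(s_{h+1}^j|z_h^j)$ and
$$\Theta_{k+1,h}=\Big\{\theta\in\Theta_{k,h}:\ \mathcal L_{k,h}(\theta)\ge\max_{\Theta_{k,h}}\mathcal L_{k,h}-\beta\Big\}.\tag{5}$$
These sets are convex. Let $\underline P_{k,h}(y|z)$ and $\overline P_{k,h}(y|z)$ be the minimum and maximum of $P_\theta(y|z)$ over $\Theta_{k,h}$. Let $\epsilon_{k,h}=\overline P_{k,h}-\underline P_{k,h}$.

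Call $\Theta_{k,h}$ *good* if it contains $\theta_h^*$ and each of its elements satisfies
$$\sum_{j<k}\sum_y\Big(\sqrt{P_\theta(y|z_h^j)}-\sqrt{P_h(y|z_h^j)}\Big)^2\le3\beta .$$
The extreme parameter differs from one $y$ to the next. Nevertheless, the total width does not depend on $|\mathcal S|$.

**Lemma 1.** In any run, all the sets $\Theta_{k,h}$ are good with probability at least $1-2He^{-\iota}$. Every nested sequence of good sets satisfies $\sum_{k\le K}\sum_y\epsilon_{k,h}(y|z_h^k)\le\omega$.

**Queued Backups.** For $h<H$, each edge $(z,y)$ has a weight and an account:
$$w_{k,h}(z,y)=\frac{\underline P_{k,h}(y|z)}{\underline P_{k,h}(y|z)+\overline P_{k,h}(y|z_h^k)},\qquad U_{k,h}(z,y)=V_{k,h+1}(y)+\lambda\,w_{k-1,h}(z,y)\,U_{k-1,h}(z,y).\tag{6}$$
The observed next state pays into every queue:
$$W_{k+1,h}(z)=\lambda\Big(W_{k,h}(z)-R_{k,h}(z)+w_{k,h}(z,s_{h+1}^k)\,U_{k,h}(z,s_{h+1}^k)\Big).\tag{7}$$

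To see why this works, suppose the kernel is known and $\lambda=1$. Put $t=P_h(y|z)$ and $t'=P_h(y|z_h^k)$. The edge owes $tU$ to $z$. With probability $t'$ it pays $wU$, and afterwards it owes $twU$. Since $w=t/(t+t')$, the expected payment and the remaining debt add up to exactly $tU$. The payments are bursty, and the cap in (3) smooths them so that the policy changes slowly.

**Remark 1 (Computation).** The functions above are evaluated only at visited states. Store the numbers $V_{j,h}(s_h^i)$ for $j\le i$. On reaching $s=s_h^k$, run (6) on the edge $((s,a),s_{h+1}^i)$ up to time $i$, for each $a$ and each $i<k$. This uses stored numbers and $O(|\mathcal A|k^2)$ weights. Equations (7), (3) and (4) then give $\pi_h^k(\cdot|s)$ and, after the episode, $V_{j,h}(s)$ for all $j\le k$.

In total, PD-QB makes $O(H|\mathcal A|K^2)$ queries. It performs $O(H|\mathcal A|K^3)$ arithmetic operations and $d$-dimensional convex optimizations, which we treat as exact.

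## IV. Analysis

**Theorem 1.** For every CMDP satisfying Definition 1, every adaptive adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, PD-QB satisfies
$$\mathrm{Reg}(K),\ \mathrm{Vio}(K)=\widetilde O\big(\sqrt{d^2H^4K}+H^3n_K\log|\mathcal A|\big).$$

For the lower bound, let $\mathcal P$ be a finite family of distributions on a finite set $\mathcal Y$. A *copy* of $\mathcal P$ splits every $y\in\mathcal Y$ into the same number of equally likely states and gives these states distinct names in $\mathcal S$. Copying preserves $\Gamma_n$.

**Theorem 2.** There is a universal $c>0$ with the following property. Fix any $\mathcal P$, $K$ and $T\ge1$, and let $|\mathcal S|\ge2^{13}K^3|\mathcal Y|\,T$. For every agent that makes at most $T$ queries, there is an instance on which
$$\mathbb E\,\mathrm{Reg}(K)\ge c\,\frac{n_K(\mathcal P)}{\log K}.$$
The instance has $d=1$, $H=2$, $b=0$ and $|\mathcal A|\le K$, and all its rows lie in a copy of $\mathcal P$.

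On these instances, PD-QB has regret $\widetilde O(n_K(\mathcal P))$, while an agent that reads every state has regret $O(\sqrt{K\log K})$. By Proposition 1, the optimal rate under pointwise access is $\sqrt K$ for bounded densities and $K^{2/3}$ for densities bounded in $L_2$. With no assumption on the rows, it is nearly linear.

### A. Limitations of Episode-Wise Optimism

The analyses in [1], [4], [5] show that the estimate of $P_hV_{k,h+1}(z)$ is optimistic in every episode. Our surrogate $R_{k,h}(z)$ is not. It can be zero for a long time and then stay at its cap. Only its cumulative error is small.

The difficulty is that the agent weights this error by its own occupancy measure, which changes while the debt is outstanding. We must therefore control the size of the debt.

### B. Our Analysis

Lemmas 2–4 concern one run, conditionally on its start. They assume that all confidence sets are good, which Appendix A shows how to arrange.

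Let $q_h^\pi$ be the law of $z_h$ under $\pi$. The value difference lemma [20, Lemma 1] gives
$$V_{k,1}(s_1)-V_1^{\ell^k,\pi}=\sum_{h\le H}\mathbb E_\pi\big\langle Q_{k,h}(s_h,\cdot),(\pi_h^k-\pi_h)(\cdot|s_h)\big\rangle+\sum_{h<H}\big\langle q_h^\pi,R_{k,h}-P_hV_{k,h+1}\big\rangle.\tag{8}$$

Fix $h<H$ and drop it from the notation. Write $V_k=V_{k,h+1}$, $q_k=q_h^{\pi^k}$, $z_k=z_h^k$ and $y_k=s_{h+1}^k$. Write also $t=P(y|z)$ and $t_k=P(y|z_k)$. The *debt* of $z$ and the *leak* caused by parameter uncertainty are
$$D_k(z)=\sum_yt\,U_k,\qquad L_k(z)=\sum_y\big(t-(t+t_k)w_k\big)U_k .$$
Because the policy moves slowly, recent visits are nearly exchangeable. This is where $\Gamma_n$ enters.

**Lemma 2.** For each $k\le K$, we have $\mathbb E\langle q_k,D_k\rangle\le4H\iota\,\Gamma_n$. Moreover, $\mathbb E\sum_{k\le K}\langle q_k,L_k\rangle\le4H\iota\,\omega$.

Delay, leakage and damping all lower the estimated loss. The damping also absorbs the sampling noise. This yields cumulative optimism, whether or not $n$ is large enough.

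**Lemma 3.** With probability at least $1-He^{-\iota}$, for all $\tau\le K$ and all $\pi$,
$$\sum_{k\le\tau}\big(V_{k,1}(s_1)-V_1^{\ell^k,\pi}\big)\le12H^3n(\iota+\log|\mathcal A|).$$

A drift argument for the queues shows that the estimates are not too optimistic once $n$ is large enough.

**Lemma 4.** If $n^2\ge K\Gamma_n$, the run raises an evaluation alarm with probability at most $1/(4\iota)$.

By Lemma 3 and the alarm rule, every run has regret $O(\rho(n))$ for the losses $\ell^k$. Lemma 4 stops $n$ from growing beyond $4n_K$. Finally, a run that ends in a violation alarm has negative reward regret, which pays for the next run. These three facts give Theorem 1.

## V. Limitations

The dependence on $H$ is not shown to be optimal. The first term of Theorem 1 exceeds the leading term of [1] by a factor $\sqrt H$, and Theorem 2 concerns a fixed horizon. The agent must be given $\Theta$ and be able to optimize over it. As in [1], violations may cancel across episodes.

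## VI. Conclusion

An agent's own future trajectories can replace the integration oracle in linear mixture CMDPs, even against an adaptive adversary. The cost is $n_K$, up to logarithms and powers of $H$. No algorithm that inspects only a small fraction of the states can avoid it.

## References

[1] K. Yu, S. Bae, D. Lee. Near-optimal primal-dual algorithm for learning linear mixture CMDPs with adversarial rewards. arXiv:2603.27884, 2026.

[2] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

[3] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

[4] Q. Cai, Z. Yang, C. Jin, Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.

[5] J. He, D. Zhou, Q. Gu. Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. AISTATS, 2022.

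[6] D. Ding, X. Wei, Z. Yang, Z. Wang, M. Jovanović. Provably efficient safe exploration via primal-dual policy optimization. AISTATS, 2021.

[7] K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

[8] J. Rust. Using randomization to break the curse of dimensionality. Econometrica, 1997.

[9] M. Broadie, P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. J. Computational Finance, 2004.

[10] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[11] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR, 2024.

[12] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[13] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

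[14] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[16] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.

[17] M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

[18] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[19] A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.

[20] L. Shani, Y. Efroni, A. Rosenberg, S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.

[21] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

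[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[23] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

## Appendix A. Auxiliary Notions

**Good sets.** Consider a modified algorithm that replaces the first set $\Theta_{k,h}$ that is not good, and all later ones in that run and layer, by $\{\theta_h^*\}$. Whether $\Theta_{k,h}$ is good is determined before episode $k$. The modified sets are always nested and good.

There are at most $K$ runs. By Lemma 1, the two algorithms coincide except with probability $2HKe^{-\iota}$. Everywhere except Appendix C, we analyze the modified algorithm. When studying one run, we imagine it continued for $K$ episodes, with zero losses after its actual end.

**Filtration.** Let $\mathcal F_k$ contain everything before the trajectory of episode $k$, including $\ell^k$. Let $\mathcal G_k$ contain in addition that trajectory up to $z_k$. Then $q_k,V_k,U_k,W_k,R_k,\epsilon_k$ are $\mathcal F_k$-measurable, and $w_k,L_k$ are $\mathcal G_k$-measurable.

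**Slow variation.** By (3), $0\le Q_{k,h}\le2H$ and $0\le V_k\le2(H-h)-1$. One update therefore changes each action probability by a factor in $[e^{-2\eta H},e^{2\eta H}]$. A trajectory probability contains at most $H$ such factors, so
$$e^{-1/(4n)}q_k\le q_{k+1}\le e^{1/(4n)}q_k.\tag{9}$$

**Leak.** By (6), $\underline P_k(y|z)(1-w_k)=\overline P_k(y|z_k)\,w_k$. Hence
$$t-(t+t_k)w_k=\big(t-\underline P_k(y|z)\big)(1-w_k)+\big(\overline P_k(y|z_k)-t_k\big)w_k .$$
It follows that
$$0\le t-(t+t_k)w_k\le\epsilon_k(y|z)(1-w_k)+\epsilon_k(y|z_k).\tag{10}$$

**Balance.** Define the payment $X_k(z)=w_k(z,y_k)U_k(z,y_k)$. Let $\xi_k=X_k-\mathbb E[X_k|\mathcal G_k]$ and $v_k=\mathbb E[X_k^2|\mathcal G_k]$. The workloads before and after the deposit and release of episode $k$ are
$$Z_k^-=W_k+D_k-PV_k,\qquad Z_k=W_k-R_k+D_k .$$
Both are nonnegative, $Z_1^-=0$, and $0\le L_k\le D_k\le Z_k$. Since $\mathbb E[X_k|\mathcal G_k]=\sum_yt_kw_kU_k$, equations (6) and (7) give
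$$Z_k-Z_k^-=PV_k-R_k,\qquad Z_{k+1}^-=\lambda(Z_k-L_k+\xi_k).\tag{11}$$

**Variance.** Let $J_k=\sum_yt\,(U_k-V_k)^2$, so that $J_1=0$. By (10), $w_k\le1$ and $V_k\le2H$,
$$v_k+\lambda^{-2}J_{k+1}=\sum_y(t+t_k)w_k^2U_k^2\le\sum_yt\,U_k^2\le J_k+4HD_k .$$
We sum this over $k$, first as it stands and then against $q_k$, using $q_{k+1}\le\lambda^{-2}q_k$. For every $\tau$,
$$\sum_{k\le\tau}v_k\le4H\sum_{k\le\tau}D_k,\qquad\sum_{k\le\tau}\langle q_k,v_k\rangle\le4H\sum_{k\le\tau}\langle q_k,D_k\rangle.\tag{12}$$

## Appendix B. Proof of Proposition 1

For a list of length $m$, each summand in (1) lies between $\frac1m\sum_jp_j(y)$ and $\max_jp_j(y)$. This gives $1\le\Gamma_n\le n$. Splitting a list into groups only decreases the denominators, which gives $\Gamma_l\le\lceil l/n\rceil\Gamma_n$. For $n\ge2n_K$, we get $K\Gamma_n\le(2n/n_K)\,n_K^2\le n^2$.

For part 2, note that (1) is the trace of the symmetric stochastic matrix $M_{ij}=\sum_yp_i(y)p_j(y)/\sum_lp_l(y)$. Its eigenvalues are at most $1$. For separable features, the rows $p_j$ lie in the span of $\psi_1,\dots,\psi_d$. So $M$ has rank at most $d$, and $\Gamma_n\le d$.

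For part 3, we have $\sum_y\max_{j\le n}p_j(y)\le\big(\sum_j\|p_j/\nu\|_{L_p(\nu)}^p\big)^{1/p}\le Cn^{1/p}$, with the obvious reading for $p=\infty$. This gives the upper bound.

For tightness, take $n=\lceil K^{1/(2-1/p)}\rceil$ and $\varepsilon=n^{1/p-1}$. For $j\le n$, let $p_j$ put mass $\varepsilon$ on $j$ and $1-\varepsilon$ on $0$. With $\nu(0)=1/2$ and $\nu(j)=1/(2n)$, all the norms are at most $2$. Also $\Gamma_l\ge l\varepsilon$ for $l\le n$. Hence $n_K\ge\min\{n,K\varepsilon\}=\Omega(K^{1/(2-1/p)})$. ∎

## Appendix C. Proof of Lemma 1

Apply Definition 1 to the indicators of $\{\phi_i>0\}$ and $\{\phi_i<0\}$. This gives $\sum_y\|\phi(y|z)\|_2\le2d$. Taking $V\equiv1$ gives $B\ge1$.

**The sets are good.** Let $\zeta=1/(2dK^2)$. Let $\mathcal N\subseteq\Theta$ be a $\zeta$-net with $|\mathcal N|\le(1+4dBK^2)^d$. For $\vartheta\in\mathcal N$, put $f_j(y)=P_\vartheta(y|z_j)+\zeta\|\phi(y|z_j)\|_2$. Then $f_j$ has mass at most $1+K^{-2}$, and it dominates $P_\theta(\cdot|z_j)$ whenever $\|\theta-\vartheta\|_2\le\zeta$.

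The products
$$\prod_{j\le k}\frac{f_j(y_j)/t_j(y_j)}{1+K^{-2}}\qquad\text{and}\qquad\prod_{j\le k}\frac{\sqrt{f_j(y_j)/t_j(y_j)}}{\sum_y\sqrt{f_j(y)t_j(y)}}$$
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-2He^{-\iota}$, both stay below $|\mathcal N|e^\iota\le e^{\beta-1}$ for all $k$, $h$ and $\vartheta$.

The first bound gives $\mathcal L_k(\theta)-\mathcal L_k(\theta^*)\le\beta$ for all $\theta\in\Theta$. So $\theta^*$ is never removed.

Let $\mathsf H_j^2=\sum_y(\sqrt{P_\theta(y|z_j)}-\sqrt{t_j(y)})^2$. By Cauchy–Schwarz, $\sum_y\sqrt{f_jt_j}\le1-\frac12\mathsf H_j^2+\frac1K$. For $\theta\in\Theta_{k+1}$, the second bound then gives
$$-\frac\beta2\le\frac{\mathcal L_k(\theta)-\mathcal L_k(\theta^*)}2\le\beta-\frac12\sum_{j\le k}\mathsf H_j^2 .$$
Hence $\sum_{j\le k}\mathsf H_j^2\le3\beta$.

**The widths are small.** The following matrices appear only in the analysis. Write $\phi_k(y)=\phi(y|z_k)$, and set
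$$u_k(y)=\overline P_k(y|z_k)+\frac{\|\phi_k(y)\|_2}{2d},\qquad I_k=\sum_y\frac{\phi_k\phi_k^\top}{u_k},\qquad\Sigma_k=B^{-2}I+\sum_{j<k}I_j .$$
Let $\theta\in\Theta_k$ and $j<k$. By nestedness, both $P_\theta(\cdot|z_j)$ and $t_j$ are at most $u_j$. Therefore $\sum_y(P_\theta-t_j)^2/u_j\le4\mathsf H_j^2$, and $\|\theta-\theta^*\|_{\Sigma_k}^2\le4+12\beta\le16\beta$. This gives $\epsilon_k(y|z_k)\le8\sqrt\beta\,\|\phi_k(y)\|_{\Sigma_k^{-1}}$.

Let $E_k=\sum_y\epsilon_k(y|z_k)$ and $\chi_k=\operatorname{tr}(\Sigma_k^{-1}I_k)$. Since $\sum_yu_k\le2+E_k$, Cauchy–Schwarz gives $E_k^2\le64\beta\chi_k(2+E_k)$. Thus
$$E_k\le64\beta\chi_k+\sqrt{128\beta\chi_k}.$$

We also need a crude bound. A barycentric spanner [23] is a set of at most $d$ points $\theta^i\in\Theta$ that expresses every $\theta\in\Theta$ with coefficients in $[-1,1]$. It gives $P_\theta\le\sum_iP_{\theta^i}$, and so $E_k\le d\le\beta$.

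Since $\operatorname{tr}I_k\le4d^2$,
$$\sum_k\min\{1,\chi_k\}\le2\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le2d\log(1+4dB^2K)\le4\beta .$$
Episodes with $\chi_k>1$ therefore contribute at most $4\beta^2$ to $\sum_kE_k$. The others contribute at most $256\beta^2+\sqrt{512\beta^2K}$. The total is at most $\omega$. ∎

## Appendix D. Proof of Lemma 2

Let $\Pi_{j,k}(z,y)=\prod_{i=j}^{k-1}w_i(z,y)$. Unrolling (6) gives
$$U_k=\sum_{j\le k}\lambda^{k-j}\Pi_{j,k}V_j\le2H\sum_{j\le k}\lambda^{k-j}\Pi_{j,k}.\tag{13}$$

**Exchangeability.** Fix $j\le k$. Put $l=k-j+1$ and $p=e^{-(l-1)/(4n)}$, so that $\lambda^{k-j}=p^4$. We claim that, for every $y$,
$$\mathbb E\Big[\sum_zq_k(z)\Pi_{j,k}(z,y)\,\Big|\,\mathcal F_j\Big]\le\frac1{p^2l},\qquad\mathbb E\Big[\sum_{z,y'}q_k(z)P(y'|z)\Pi_{j,k}(z,y')\,\Big|\,\mathcal F_j\Big]\le\frac{\Gamma_l}{p^2l}.\tag{14}$$

Both are trivial for $l=1$, so let $l\ge2$. We have $w_i\le t/(t+t_i)$, and hence
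$$\Pi_{j,k}\le\frac t{t+t_j+\dots+t_{k-1}} .$$
By (9), we may replace $q_k$ by $q_j/p$. The resulting expression is nonincreasing in each row $t_i$.

Given $\mathcal F_i$, the pair $z_i$ has law $q_i\ge p\,q_j$. So the expectation can only increase if we replace $t_i$ by an independent row, equal to $P(\cdot|z')$ with $z'\sim q_j$ with probability $p$, and equal to zero otherwise. Make this replacement for $i=k-1,\dots,j$ in turn.

Let $N\sim\mathrm{Bin}(l-1,p)$ count the nonzero rows. Given $N$, these rows and the row $t$ of $z\sim q_j$ are i.i.d. By symmetry, the mean of $t/(t+\sum_it_i)$ is at most $1/(N+1)$. Likewise, the mean of $\sum_yt^2/(t+\sum_it_i)$ is at most $\Gamma_l/(N+1)$. Since $\mathbb E[1/(N+1)]\le1/(pl)$, the claim follows.

**Debt.** By Proposition 1, $p^2\Gamma_l\le(1+x)e^{-x/2}\Gamma_n\le2\Gamma_n$, where $x=(l-1)/n$. Also $\sum_{l\le K}1/l\le\iota$. So (13) and (14) give $\mathbb E\langle q_k,D_k\rangle\le4H\iota\Gamma_n$.

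**Leak.** We treat the two terms in (10) separately. For the first, use $\lambda^{k-j}q_k\le q_j$, $\epsilon_k\le\epsilon_j$ and $\sum_{k\ge j}(1-w_k)\Pi_{j,k}\le1$. By (13) and Lemma 1, its contribution is at most
$$2H\,\mathbb E\sum_j\sum_{z,y}q_j(z)\epsilon_j(y|z)\le2H\omega .$$

For the second, $q_k$ and $\Pi_{j,k}$ are $\mathcal F_k$-measurable, and
$$\mathbb E[\epsilon_k(y|z_k)\,|\,\mathcal F_k]\le p^{-1}\sum_{z'}q_j(z')\epsilon_j(y|z') .$$
The right side is $\mathcal F_j$-measurable. By (13) and the first bound in (14), the contribution is at most
$$2H\sum_j\sum_{l\le K}\frac1l\,\mathbb E\sum_y\epsilon_j(y|z_j)\le2H\iota\omega .\qquad∎$$

## Appendix E. Proof of Lemma 3

We sum (8) over $k\le\tau$. By Lemma 5(a) at each state and $K\le n^2$, the first part contributes at most $8H^3n\log|\mathcal A|+Hn$.

For the second part, fix a layer and put $\alpha=1/(4Hn)$. Use (11), $Z_1^-=0$, $L_k\ge0$, $Z_k\ge D_k$, $1-\lambda\ge\lambda/n$ and (12). At every $z$,
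$$\sum_{k\le\tau}(R_k-PV_k)\le\sum_{k\le\tau}(Z_{k+1}^--Z_k)\le\lambda\sum_{k\le\tau}\Big(\xi_k-\frac{D_k}n\Big)\le\lambda M_\tau,\qquad M_\tau=\sum_{k\le\tau}(\xi_k-\alpha v_k).$$

By (13), $0\le X_k\le2H/(1-\lambda)\le1/\alpha$. Since $e^x\le1+x+x^2$ for $x\le1$, each $e^{\alpha M_\tau(z)}$ is a supermartingale. So is their average under $q^{\pi_{\rm unif}}$. By Ville's inequality, this average stays below $e^\iota$ with probability at least $1-e^{-\iota}$.

Every policy satisfies $q^\pi\le|\mathcal A|^Hq^{\pi_{\rm unif}}$. By Jensen's inequality, simultaneously for all $\pi$ and $\tau$,
$$\langle q^\pi,M_\tau\rangle\le\alpha^{-1}\log\langle q^\pi,e^{\alpha M_\tau}\rangle\le4Hn\,(H\log|\mathcal A|+\iota).$$
Summing over the layers and adding the first part proves the lemma. ∎

## Appendix F. Proof of Lemma 4

Let $\tau$ be the episode of the evaluation alarm, or $K$ if there is none. Then $\{k\le\tau\}\in\mathcal F_k$. Fix a layer.

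**Drift.** We claim that
$$Z_k^2\le(Z_k^-)^2-2Z_k+4HD_k .$$
If $W_k\ge2(H-h)$, then $R_k\ge PV_k+1$. So $Z_k^-\ge Z_k+1$, and the claim holds. Otherwise $R_k=W_k$ and $Z_k=D_k$. In that case $Z_k^2-(Z_k^-)^2\le2Z_k(Z_k-Z_k^-)\le2(2H-1)D_k$, which is the claim.

By (9), (11) and $0\le L_k\le Z_k$,
$$\mathbb E\big[\langle q_{k+1},(Z_{k+1}^-)^2\rangle\,\big|\,\mathcal G_k\big]\le\langle q_k,Z_k^2+v_k\rangle .$$
Sum over $k\le\tau$, and apply (12), Lemma 2 and $K\Gamma_n\le n^2$. We obtain
$$\mathbb E\langle q_{\tau+1},(Z_{\tau+1}^-)^2\rangle+2\,\mathbb E\sum_{k\le\tau}\langle q_k,Z_k\rangle\le8H\sum_{k\le K}\mathbb E\langle q_k,D_k\rangle\le G:=32H^2\iota n^2.\tag{15}$$

**Evaluation error.** Let $\kappa=e^{-5/(4n)}$. By (9) and (11), $\langle q_{k+1},Z_{k+1}^-\rangle\ge\kappa\langle q_k,Z_k-L_k+\xi_k\rangle$. Summation by parts gives
$$\sum_{k\le\tau}\langle q_k,PV_k-R_k\rangle\le\langle q_{\tau+1},Z_{\tau+1}^-\rangle+\frac5{4n}\sum_{k\le\tau}\langle q_k,Z_k\rangle+\sum_{k\le\tau}\langle q_k,L_k\rangle+\Big|\sum_{k\le\tau}\langle q_k,\xi_k\rangle\Big| .$$

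All four terms are nonnegative. By (15), the first two have means at most $\sqrt G$ and $5G/(8n)$. Lemma 2 bounds the third. The last is the absolute value of a stopped martingale whose second moment is at most $\mathbb E\sum_k\langle q_k,v_k\rangle\le G$. The right side therefore has mean at most $26H^2\iota n+4H\iota\omega$.

Now sum over the layers and apply (8) with $\pi=\pi^k$. Since $\mathbb E\,\big|\sum_{k\le\tau}(\hat\ell_k-V_1^{\ell^k,\pi^k})\big|\le H\sqrt K$, we get
$$\mathbb E\Big[\sum_{k\le\tau}\big(\hat\ell_k-V_{k,1}(s_1)\big)\Big]_+\le27H^3\iota n+4H^2\iota\omega\le\frac{\rho(n)}{4\iota}.$$
Markov's inequality completes the proof. ∎

## Appendix G. Proof of Theorem 1

Assume that the conclusion of Lemma 3 holds in all runs. This fails with probability at most $HKe^{-\iota}$. Fix $\pi\in\Pi^*$, and write $c_k=b-\hat g_k$ and $\rho=\rho(n)$.

**One run.** The alarm rule gives $\sum_k(\hat\ell_k-V_{k,1}(s_1))\le\rho+H$. With Lemma 3, this yields $\sum_k(\hat\ell_k-V_1^{\ell^k,\pi})\le2\rho$. By (2) and the feasibility of $\pi$,
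$$\sum_k\big(V_1^{r^k,\pi}-\hat r_k\big)+\Lambda\sum_kY_kc_k\le4\Lambda\rho .$$
By Lemma 5(b) and $H\sqrt K\le\rho$,
$$\sum_k\big(V_1^{r^k,\pi}-\hat r_k\big)\le\Lambda\Big(5\rho-\Big[\sum_kc_k\Big]_+\Big).\tag{16}$$

**One epoch.** An *epoch* is a maximal sequence of runs with the same $m$. Its runs have $\Lambda=1,2,4,\dots$, and all but the last end in a violation alarm. For such a run, (16) is at most $-10\Lambda\rho$. This cancels the bound $5(2\Lambda)\rho$ for the next run. So the left side of (16), summed over the epoch, is at most $5\rho$.

The left side of (16) is also at least $-HK$. A violation alarm therefore forces $10\Lambda\rho\le HK$, and hence $2\Lambda\le K$. So an epoch has at most $1+\log_2K\le2\iota$ runs. Each run has $\sum_kc_k\le16\rho$, so the epoch has $\sum_kc_k\le32\iota\rho$.

**The number of epochs.** Let $n^\circ$ be the first value in the schedule for $n$ that is at least $2n_K$. Then $n^\circ<4n_K$. By Proposition 1, Lemma 4 applies with $n=n^\circ$.

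An epoch with this value has an evaluation alarm among its first $\lfloor2\iota\rfloor$ runs with conditional probability at most $1/2$. For $n$ to exceed $n^\circ$, this must happen $\lceil2\iota\rceil$ times in a row, which has probability at most $e^{-\iota}$. Otherwise $n$ takes at most $2\iota$ values, and there are at most $6\iota^2$ epochs.

**Conclusion.** By Azuma's inequality, replacing $\hat r_k$ and $\hat g_k$ by their conditional means costs at most $H\sqrt{2K\iota}$ each, except with probability $2e^{-\iota}$. The total failure probability is at most $(3HK+3)e^{-\iota}\le\delta$. On the remaining event,
$$\mathrm{Reg}(K)\le30\iota^2\rho(4n_K)+H\sqrt{2K\iota},\qquad\mathrm{Vio}(K)\le192\iota^3\rho(4n_K)+H\sqrt{2K\iota}.$$

If $\beta\le\sqrt K$, then $\omega\le283\beta\sqrt K$. If $\beta>\sqrt K$, both metrics are at most $HK\le H\beta\sqrt K$. Since $\beta=\widetilde O(d)$, the theorem follows. ∎

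## Appendix H. Proof of Theorem 2

Let $n=n_K(\mathcal P)-1$, so that $n\ge n_K/2$ and $K\Gamma_n>n^2$. Put $G=\Gamma_n/(1+\log K)$.

If $G<16$, then $n=O(\sqrt{K\log K})$. Take two actions with the same row and independent fair-coin rewards at the first step. The expected regret is $\Omega(\sqrt K)$, which suffices. From now on, assume $G\ge16$.

**Step 1: A regular subfamily.** Take a list attaining $\Gamma_n$. Sort it so that $M_j=\sum_yp_j^2/\sum_ip_i$ is nonincreasing. Since $\sum_jM_j=\Gamma_n$, some $m\le n$ satisfies $mM_m\ge G$. Keep the first $m$ rows and put $\varepsilon=G/m$. Since $\varepsilon\le M_m\le1$, we have $16\le m\le K$.

Define
$$u_j=\frac{p_j}{\sum_{i\le m}p_i},\qquad c_j=\langle p_j,u_j\rangle\ge M_j\ge\varepsilon,\qquad f_j=\frac\varepsilon{c_j}u_j .$$
Then $\langle p_j,f_j\rangle=\varepsilon$ and $\sum_jf_j\le1$. Moreover, $\sum_{i,j}\langle p_i,f_j^2\rangle=\sum_j\varepsilon^2/c_j\le m\varepsilon$. Let the action set be
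$$\mathcal A=\Big\{i\le m:\ \sum_j\langle p_i,f_j^2\rangle\le2\varepsilon\Big\}.$$
By Markov's inequality, $|\mathcal A|\ge m/2$.

**Step 2: A bandit problem.** Let $\Delta=\frac1{16}\min\{1,\sqrt{m/(\varepsilon K)}\}$, and draw $J$ uniformly from $\mathcal A$. Action $i$ reveals $y\sim p_i$ and a Bernoulli reward with mean $\frac12+\Delta f_J(y)$. In the null problem, all means are $\frac12$.

Call $i$ *useful* if $\langle p_i,f_J\rangle\ge\varepsilon/2$. An action is useful for at most $2/\varepsilon$ values of $J$. Under the null, the expected fraction of useful actions played is thus at most $4/(\varepsilon m)\le1/4$.

For $0\le x\le\frac14$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. Averaged over $J$, the divergence between the null and the true law of the interaction is therefore at most $16K\Delta^2\varepsilon/m\le1/16$. By Pinsker's inequality, the expected fraction of useful actions in the true problem is at most $1/2$, for every strategy.

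**Step 3: Hiding the bandit.** Let $N=2^8K^3$. Draw a uniformly random injection $\sigma:\mathcal Y\times\{1,\dots,N\}\to\mathcal S\setminus\{s_1\}$. For all $s$, set
$$\phi(\sigma(y,x)\,|\,s,i)=p_i(y)/N,$$
and set $\phi=0$ elsewhere. Let $\Theta=\{1\}$, $g=0$ and $r_1=0$.

Draw $r_2(\sigma(y,x),\cdot)$ once, independently for each $(y,x)$, from the Bernoulli law with mean $\frac12+\Delta f_J(y)$. Set $r_2=0$ on all other states. The same reward is used in every episode.

A player of the bandit in Step 2 can simulate the agent. It gives each outcome a fresh random name and answers queries at visited states from its own observations. At all other states it answers zero. The simulation can be coupled with the real interaction until one of two events occurs.

- Some pair $(y,x)$ is drawn twice. This has probability at most $K^2/N\le1/16$.
- A query names an unvisited state in the image of $\sigma$. Until this happens, the unrevealed part of $\sigma$ is uniform over the states not yet visited or queried. So the probability is at most $T|\mathcal Y|N/(|\mathcal S|-1-K-T)\le1/16$.

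Given $J$, the value of action $i$ has mean $\frac12+\Delta\langle p_i,f_J\rangle$ and variance at most $1/(4N)$. Also $\Delta\varepsilon\ge1/K$. By Chebyshev's inequality, all values lie within $\Delta\varepsilon/8$ of their means, except with probability $16K^3/N=1/16$.

In expectation, therefore, at least a quarter of the episodes play an action whose value is at least $\Delta\varepsilon/4$ below that of $J$. Since the reward is fixed, no episode has negative regret. Hence
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{K\Delta\varepsilon}{16}\ge\frac1{256}\min\Big\{\frac{GK}n,\sqrt{GK}\Big\}\ge\frac n{256(1+\log K)} .$$
Some fixed realization of the instance attains this bound. ∎

## Appendix I. Auxiliary Lemmas

**Lemma 5.**

(a) [21, Theorem 2.2] Exponential weights with rate $\eta$, a uniform start and losses in $[0,2H]$ has regret at most $\log|\mathcal A|/\eta+\eta H^2\tau/2$ after any number $\tau$ of rounds.

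(b) [22] Let $|c_k|\le H$, $Y_1=0$ and $Y_{k+1}=[Y_k+c_k/(H\sqrt K)]_{[0,1]}$. Then $\sum_{k\le\tau}Y_kc_k\ge\big[\sum_{k\le\tau}c_k\big]_+-H\sqrt K$ for all $\tau\le K$.
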